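\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\SE}{\mathbb{SE}_2(3)}
\newcommand{\I}{\mathbf{I}}

\begin{document}

\title{GPS-denied Navigation under White Sensor Noise: A Global Stochastic Observer, Minimax up to Absolute Constants When Attitude Is Trackable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of attitude, position, linear velocity, and gravity from a bias-free inertial measurement unit and continuous measurements of three or more known non-collinear landmarks. All sensors carry white noise of bounded time-varying covariance. The motion has bounded position and velocity and is independent of the noise. We give an observer whose mean-square error falls exponentially to an explicit noise floor, from every initial condition, for all positive gains, and without prior knowledge of the covariances. Its averaged gravity estimate converges to the true gravity although the noise persists. We then determine, up to absolute constants, the long-run minimax mean-square errors of all four quantities over motions with bounded range, speed, acceleration, and gravity. The observer attains them when it is tuned to these bounds and to the noise bounds. This second result needs one inequality between the gyroscope and landmark noise levels, and when it fails no estimator has a small worst-case attitude error. In particular, at large range $D$ the best root-mean-square position and velocity errors grow like $D^{3/4}$ and $D^{1/4}$.
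\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{vehicle} without GPS has to infer its attitude, position, and linear velocity from on-board sensors, typically an inertial measurement unit (IMU) and a vision unit that measures known landmarks. Low-cost versions of both are noisy. This raises two questions: whether an observer recovers from an arbitrary initial error, and how small the remaining error can be.

For exact sensors the first question is well understood. The invariant extended Kalman filter on $\SE$ \cite{BB17} and the Riccati observer of \cite{HA18} converge locally. The hybrid observers of Wang and Tayebi \cite{WT1} are globally exponentially stable, and \cite{WT2} treats intermittent landmarks and unknown gravity. Global convergence can also be obtained by letting the attitude estimate leave $\SO$ \cite{BSO12,Grip15}. Recent work includes almost globally stable visual-inertial observers \cite{BTFB26} and iterated invariant filters \cite{SSM26}; see also the tutorial \cite{Ber26}. The stability theorems in this line of work are deterministic.

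Hashim \cite[Theorem~1]{H21} considered IMU noise of unknown covariance. For bounded motion and exact landmark measurements, that theorem states that the errors of an observer on $\SE$ are semi-globally uniformly ultimately bounded in the mean square, outside an exceptional set of initial attitudes. The later filters \cite{H21b,H23} carry guarantees of the same type. For attitude alone, there are results on convergence in distribution \cite{BB15}, on linear unbiased filtering \cite{Ch09}, and on Cram\'er--Rao bounds \cite{BB15b}. On a bounded motion even a constant estimate has bounded error, so what matters is the size of the bound. We know of no earlier result that determines the order of the best attainable mean-square error for the nonlinear landmark-aided problem.

We keep the dynamics and the bounded-motion assumption of \cite{H21}, allow noisy landmarks, and take the motion to be independent of the noise. We construct an observer with output in $\SE$ that has the following properties.
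\begin{enumerate}
\item Its mean-square error is at most an exponentially decaying transient plus an explicit floor that vanishes with the noise. This holds for every initial condition, all positive gains, all noise levels, and unknown gravity (Theorem~\ref{thm:global}).
\item Its averaged gravity estimate converges almost surely, with mean-square error $O(1/t)$ (Theorem~\ref{thm:gravity}).
\item Suppose that acceleration is also bounded and that $q\rho\le1$, where $q$ and $\rho$ are the noise intensities of the gyroscope and of the landmark-derived attitude. When tuned to the noise and motion bounds, the observer has long-run worst-case errors within an absolute factor of those of the best estimator (Theorem~\ref{thm:minimax}). The factor does not depend on the noise levels, the landmark geometry, or the motion bounds, and no small-noise limit is taken.
\end{enumerate}

Several ingredients are borrowed. Unconstrained attitude estimates followed by projection appear in \cite{BSO12,Grip15}, and unbiased linear It\^o filtering of attitude, with known covariance, appears in \cite{Ch09}. Centering at the landmark centroid, the triple integrator with a gravity state, and invariant error coordinates come from \cite{BB17,WT1,WT2}. The lower bounds use Le Cam's two-point method \cite{Tsy}. We add an attitude filter whose bias decays exponentially for unknown covariance and only three landmarks, a cascade whose errors can be bounded without linearization, and pairs of motions that match these bounds.

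Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:observer} gives the observer and its error bounds. Section~\ref{sec:opt} proves optimality, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $\I$ is an identity matrix. The matrix $[x]_\times$ is defined by $[x]_\times y=x\times y$, so that $\|[x]_\times\|_F^2=2|x|^2$. An element of $\SE$ is identified with a triple $(R,P,V)\in\SO\times\R^3\times\R^3$. All stochastic integrals are It\^o integrals.

\subsection{Dynamics and Measurements}

A \emph{motion} is a deterministic solution of
\begin{equation}\label{eq:dyn}
\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g,
\end{equation}
where $g\in\R^3$ is an unknown constant gravity vector. The angular velocity $\Omega$ and the apparent acceleration $a$ are measurable and locally bounded. Random motions independent of the noise are covered by conditioning.

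Let $p_1,\dots,p_n$ be known landmarks. The integrated outputs of the gyroscope, the accelerometer, and the vision unit are
\begin{equation}\label{eq:meas}
dY_\Omega=\Omega\,dt+Q_\Omega\,d\beta_\Omega,\qquad
dY_a=a\,dt+Q_a\,d\beta_a,\qquad
dY_i=y_i\,dt+Q_i\,d\beta_i,
\end{equation}
where $y_i=R^\top(p_i-P)$ and all outputs start at zero. Here $\beta_\Omega,\beta_a,\beta_1,\dots,\beta_n$ are independent standard Brownian motions in $\R^3$. Fix confidence weights $s_i>0$ with $\sum_i s_i=1$.

\begin{assum}\label{as:land}
The landmarks do not all lie on one line.
\end{assum}

\begin{assum}\label{as:noise}
The matrices $Q_\Omega,Q_a,Q_i\in\R^{3\times3}$ are deterministic measurable functions of time. For some $q,b,r\ge0$,
\[
\|Q_\Omega\|^2\le q,\qquad \|Q_a\|^2\le b,\qquad \|Q_i\|^2\le r/s_i .
\]
\end{assum}

The model of \cite{H21} is the case $r=0$ with $Q_\Omega=Q_a$ diagonal. The following form of Le Cam's bound is standard; see \cite[Ch.~2]{Tsy}.

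\begin{lem}\label{lem:lecam}
Let $q,b,r>0$, $Q_\Omega=\sqrt q\,\I$, $Q_a=\sqrt b\,\I$, and $Q_i=\sqrt{r/s_i}\,\I$. Given two motions on $[0,t]$, let $\Delta$ denote the difference between their values of a quantity. Suppose that
\begin{equation}\label{eq:KL}
\mathcal K:=\frac12\int_0^t\Big(\frac{|\Delta\Omega|^2}{q}+\frac{|\Delta a|^2}{b}+\frac1r\sum_i s_i|\Delta y_i|^2\Big)du\le\frac12 .
\end{equation}
Let $\vartheta$ be a vector-valued function of the motion. Then every estimator of $\vartheta$ based on the data on $[0,t]$ has mean-square error at least $|\Delta\vartheta|^2/8$ under one of the two motions.
\end{lem}

\begin{proof}
By the Cameron--Martin formula, $\mathcal K$ is the Kullback--Leibler divergence between the two laws of the data. By Pinsker's inequality, their densities $\pi_\pm$ satisfy $\int\min(\pi_+,\pi_-)\ge1-\sqrt{\mathcal K/2}\ge1/2$. Since $|\hat\vartheta-\vartheta_+|^2+|\hat\vartheta-\vartheta_-|^2\ge|\Delta\vartheta|^2/2$, the two mean-square errors sum to at least $|\Delta\vartheta|^2/4$.
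\end{proof}

\subsection{Measurement Setup, Estimates, and Errors}

Choose the origin and the right-handed axes of the inertial frame so that
\[
\sum_i s_ip_i=0,\qquad \sum_i s_ip_ip_i^\top={\rm diag}(\lambda_1,\lambda_2,\lambda_3),\qquad \lambda_1\ge\lambda_2\ge\lambda_3\ge0 .
\]
Thus $|P|$ is the range to the landmark centroid. Assumption~\ref{as:land} gives $\lambda_2>0$, and we set
\[
\rho=r/\lambda_2 .
\]
The landmark data are used through three linear combinations:
\begin{align}
dZ_0&=-\sum_i s_i\,dY_i=R^\top P\,dt+dn_0,\label{eq:Z0}\\
dZ_j&=\lambda_j^{-1}\sum_i s_i(e_j^\top p_i)\,dY_i=R^\top e_j\,dt+dn_j,\qquad j=1,2.\label{eq:Zj}
\end{align}
The $n_j$ are Gaussian martingales independent of the IMU noise. The covariance rate of $n_0$ is at most $\sum_is_i^2(r/s_i)\I=r\I$. For $j=1,2$, that of $n_j$ is at most $(r/\lambda_j)\I\preceq\rho\I$.

The observer state consists of $\hat P,\hat V,\hat g\in\R^3$ and a matrix $H\in\R^{3\times3}$ with rows $h_1^\top,h_2^\top,h_3^\top$. The attitude output $\hat R$ is a rotation nearest to $H$ in Frobenius norm, with ties broken measurably, so $(\hat R,\hat P,\hat V)\in\SE$. Define
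\[
\tilde P=\hat P-P,\qquad \tilde V=\hat V-V,\qquad \tilde g=\hat g-g,\qquad F=HR^\top-\I .
\]
The rows of $F$ are $f_j^\top$, where $f_j=Rh_j-e_j$. Stack them as $f=(f_1,f_2,f_3)\in\R^9$. Since $\|\hat R-H\|_F\le\|R-H\|_F=|f|$,
\begin{equation}\label{eq:proj}
\|\hat R-R\|_F\le2|f| .
\end{equation}
The initial observer state is deterministic and arbitrary. Its squared error is
\[
\varepsilon_0=|f(0)|^2+|\tilde P(0)|^2+|\tilde V(0)|^2+|\tilde g(0)|^2 .
\]

\section{Global Stochastic Navigation Observer}\label{sec:observer}

Choose gains $k,\omega>0$ and set $k_t=\max\{k,\,8\|Q_\Omega(t)\|^2\}$. If $k\ge8q$, then $k_t\equiv k$. Otherwise $k_t$ is still a causal function of the data, because $Q_\Omega Q_\Omega^\top$ is, for almost every $t$, the left derivative of the quadratic variation of $Y_\Omega$. No noise bound is therefore needed to run the observer. Its attitude part is
\begin{equation}\label{eq:att}
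\begin{cases}
dh_j=h_j\times dY_\Omega+k_t(dZ_j-h_j\,dt),\qquad j=1,2,\\
dh_3=h_3\times dY_\Omega+k_t(h_1\times dZ_2-h_3\,dt),
\end{cases}
\end{equation}
and its translational part is
\begin{equation}\label{eq:trans}
\begin{cases}
d\nu=H\,dZ_0-\hat P\,dt,\\
d\hat P=\hat V\,dt+3\omega\,d\nu,\\
d\hat V=H\,dY_a+\hat g\,dt+3\omega^2\,d\nu,\\
d\hat g=\omega^3\,d\nu .
\end{cases}
\end{equation}
For a given motion, this is an affine stochastic differential equation with locally bounded deterministic coefficients. It has a unique global strong solution with locally bounded second moments. In particular, the Brownian integrals below are square-integrable martingales.

\begin{thm}\label{thm:global}
Let Assumptions~\ref{as:land} and~\ref{as:noise} hold, and let the motion satisfy $|P|\le D$, $|V|\le U$, and $|g|\le G$ on $[0,t]$. For any $k,\omega>0$ put
\[
\gamma=\frac qk+k\rho,\qquad \alpha=\min\Big\{\frac k4,\frac\omega2\Big\}.
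\]
There are a constant $C$, which is a nondecreasing function of $\gamma$ alone, and a constant $K$, which depends only on the gains, $\rho$, and the noise and motion bounds, such that the following hold for every initial condition.

1) With $\displaystyle\Xi_1=r\omega+\frac b{\omega^3}+\frac{k\gamma}{\omega}\Big(D^2+\frac{U^2}{\omega^2}+\frac{G^2}{\omega^4}\Big)$,
\begin{align*}
\E\|\hat R(t)-R(t)\|_F^2&\le C\gamma+K\varepsilon_0e^{-\alpha t},\\
\E|\tilde P(t)|^2&\le C(\Xi_1+D^2\gamma)+K\varepsilon_0e^{-\alpha t},\\
\E|\tilde V(t)|^2&\le C(\omega^2\Xi_1+U^2\gamma)+K\varepsilon_0e^{-\alpha t},\\
\E|\tilde g(t)|^2&\le C(\omega^4\Xi_1+G^2\gamma)+K\varepsilon_0e^{-\alpha t}.
\end{align*}

2) If also $|\dot V|\le A$ and $|g|\le A$, then with $\displaystyle\Xi_2=r\omega+\frac b{\omega^3}+\frac\gamma k\Big(D^2\omega+\frac{A^2}{\omega^3}\Big)$,
\[
\E\Big[|\tilde P(t)|^2+\frac{|\tilde V(t)|^2}{\omega^2}+\frac{|\tilde g(t)|^2}{\omega^4}\Big]\le C\,\Xi_2+K\varepsilon_0e^{-\alpha t}.
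\]
\end{thm}

\begin{proof}
In this section, $\lesssim$ means an inequality up to a factor that is a nondecreasing function of $\gamma$ alone. In particular,
\begin{equation}\label{eq:gain}
\gamma\lesssim1,\qquad k\le k_t\le(1+8\gamma)k,\qquad q+k_t^2\rho\lesssim k\gamma .
\end{equation}
Let $\psi(t)=\gamma+|f(0)|^2e^{-kt/4}$. Since $\psi(u)\le e^{k(t-u)/4}\psi(t)$ for $u\le t$,
\begin{equation}\label{eq:psi}
k\int_0^te^{-k(t-u)/2}\psi(u)\,du\le4\psi(t).
\end{equation}

\emph{Step 1: the attitude error equation.} In $d(Rh_j)$, the terms $R(\Omega\times h_j)dt$ and $R(h_j\times\Omega)dt$ cancel. Also $R(h_1\times R^\top e_2)=e_3+f_1\times e_2$. Hence
\begin{equation}\label{eq:f}
df=k_t(J-\I)f\,dt+dm,\qquad Jf=(0,0,f_1\times e_2),
\end{equation}
where $m=(m_1,m_2,m_3)$ is the martingale starting at zero with
\begin{align*}
dm_j&=R(h_j\times Q_\Omega d\beta_\Omega)+k_tR\,dn_j,\qquad j=1,2,\\
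dm_3&=R(h_3\times Q_\Omega d\beta_\Omega)+k_tR(h_1\times dn_2).
\end{align*}
We have $J^2=0$ and $\|J\|=1$. The transition matrix of \eqref{eq:f} is therefore $\Phi(v,u)=e^{-\ell}(\I+\ell J)$, where $\ell=\int_u^vk_\tau\,d\tau$. For $u\le v$, with $\mathcal F_u$ the history up to time $u$,
\begin{equation}\label{eq:Phi}
\E[f(v)\mid\mathcal F_u]=\Phi(v,u)f(u),\qquad \|\Phi(v,u)\|\le(1+\ell)e^{-\ell}\le2e^{-k(v-u)/2}.
\end{equation}

\emph{Step 2: second moments.} Put $x_j=\E|f_j|^2$ and $\sigma_t=\|Q_\Omega(t)\|^2\le\min\{q,k_t/8\}$. The gyroscope and landmark noises are independent, and $|h_j|^2\le2+2|f_j|^2$. The It\^o isometry gives
\begin{equation}\label{eq:mrate}
\begin{aligned}
\tfrac{d}{dt}\E|m_j|^2&\le4\sigma_t(1+x_j)+3k_t^2\rho,\qquad j=1,2,\\
\tfrac{d}{dt}\E|m_3|^2&\le4\sigma_t(1+x_3)+4k_t^2\rho(1+x_1).
\end{aligned}
\end{equation}
By It\^o's formula and $2f_3^\top(f_1\times e_2)\le|f_1|^2+|f_3|^2$, for almost every $t$,
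\begin{align*}
\dot x_j&\le-\tfrac32k_tx_j+4q+3k_t^2\rho,\qquad j=1,2,\\
\dot x_3&\le-\tfrac12k_tx_3+k_tx_1+4q+4k_t^2\rho(1+x_1).
\end{align*}
The first line and \eqref{eq:gain} give $x_1,x_2\lesssim\psi$. The second then gives $\dot x_3+kx_3/2\lesssim k\psi$, so $x_3\lesssim\psi$ by \eqref{eq:psi}. Substituting into \eqref{eq:mrate} and using $\gamma(1+\psi)\lesssim\psi$, we obtain
\begin{equation}\label{eq:mom}
\E|f|^2\lesssim\psi,\qquad \tfrac d{dt}\E|m|^2\lesssim k\psi,\qquad \E\|H\|_F^2=\E\|\I+F\|_F^2\lesssim1+\psi .
\end{equation}
With \eqref{eq:proj}, this proves the attitude bound.

\emph{Step 3: weighted integrals of the attitude error.} Let $W$ be a bounded, measurable, deterministic matrix function with nine columns. We claim that
\begin{align}
\E\Big|\int_0^tWf\,du\Big|^2&\lesssim\frac1k\int_0^t\|W\|^2\psi\,du,\label{eq:low}\\
\E\Big|\int_0^tW\,df\Big|^2&\lesssim k\int_0^t\|W\|^2\psi\,du.\label{eq:high}
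\end{align}
By \eqref{eq:Phi} and \eqref{eq:mom}, the left side of \eqref{eq:low} equals
\begin{multline*}
2\iint_{0<u<v<t}\E\big[(W(u)f(u))^\top W(v)\Phi(v,u)f(u)\big]\,du\,dv\\
\lesssim\iint_{0<u<v<t}\big(\|W(u)\|^2+\|W(v)\|^2\big)e^{-k(v-u)/2}\psi(u)\,du\,dv .
\end{multline*}
Integrate the first summand in $v$, and the second in $u$ using \eqref{eq:psi}. This proves \eqref{eq:low}. For \eqref{eq:high}, insert \eqref{eq:f}. The drift part is bounded by \eqref{eq:low} with the weight $k_uW(u)(J-\I)$. The martingale part is bounded by the It\^o isometry and \eqref{eq:mom}.

\emph{Step 4: the translational error equation.} Define $\mu_0$ and $\mu_a$, both starting at zero, by
\begin{equation}\label{eq:mu}
H\,dZ_0=(\I+F)P\,dt+d\mu_0,\qquad H\,dY_a=(\I+F)(\dot V-g)\,dt+d\mu_a .
\end{equation}
Then $d\mu_0=H\,dn_0$ and $d\mu_a=HQ_a\,d\beta_a$. These are martingales, and by \eqref{eq:mom},
\begin{equation}\label{eq:murate}
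\tfrac d{dt}\E|\mu_0|^2\lesssim r(1+\psi),\qquad \tfrac d{dt}\E|\mu_a|^2\lesssim b(1+\psi).
\end{equation}
From \eqref{eq:dyn} and \eqref{eq:trans},
\begin{equation}\label{eq:err}
\begin{aligned}
d\nu&=(FP-\tilde P)\,dt+d\mu_0, & d\tilde P&=\tilde V\,dt+3\omega\,d\nu,\\
d\tilde g&=\omega^3\,d\nu, & d\tilde V&=\big(\tilde g+F(\dot V-g)\big)dt+d\mu_a+3\omega^2\,d\nu .
\end{aligned}
\end{equation}
Introduce
\[
\xi=\begin{bmatrix}\tilde P\\ \tilde V/\omega\\ \tilde g/\omega^2\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}-3\I&\I&0\\-3\I&0&\I\\-\I&0&0\end{bmatrix},\qquad
\mathcal L=\begin{bmatrix}3\I\\3\I\\ \I\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}0\\ \I\\0\end{bmatrix},
\]
and $d\mu=\omega\mathcal L\,d\mu_0+\omega^{-1}\mathcal B\,d\mu_a$. Then \eqref{eq:err} reads
\begin{equation}\label{eq:xi}
d\xi=\omega\mathcal A\xi\,dt+d\mu+\big(\omega\mathcal LFP+\omega^{-1}\mathcal BF(\dot V-g)\big)dt .
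\end{equation}
Now set $\zeta=\xi-(FP,\,FV/\omega,\,Fg/\omega^2)$. Since $d(FP)=(dF)P+FV\,dt$ and $d(FV)=(dF)V+F\dot V\,dt$, equation \eqref{eq:err} also gives
\begin{equation}\label{eq:zeta}
d\zeta=\omega\mathcal A\zeta\,dt+d\mu-\big((dF)P,\ (dF)V/\omega,\ (dF)g/\omega^2\big).
\end{equation}

\emph{Step 5: the bounds.} The only eigenvalue of $\mathcal A$ is $-1$, so
\[
\|e^{\omega\mathcal A(t-u)}\|\lesssim e^{-3\omega(t-u)/4}\le e^{-\omega(t-u)/2}.
\]
By the choice of $\alpha$,
\begin{equation}\label{eq:psibar}
\omega\int_0^te^{-\omega(t-u)}\psi(u)\,du\le\bar\psi:=\gamma+2|f(0)|^2e^{-\alpha t}.
\end{equation}
Apply variation of constants to \eqref{eq:xi} and \eqref{eq:zeta}. In both equations, the It\^o isometry, \eqref{eq:murate}, and \eqref{eq:psibar} give
\begin{equation}\label{eq:muterm}
\E\Big|\int_0^te^{\omega\mathcal A(t-u)}d\mu\Big|^2\lesssim\Big(r\omega+\frac b{\omega^3}\Big)(1+\bar\psi).
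\end{equation}
For $x\in\R^3$, the linear map $f\mapsto Fx$ has norm at most $|x|$. We can therefore apply \eqref{eq:low} to the last term of \eqref{eq:xi}, and \eqref{eq:high} to the last term of \eqref{eq:zeta}. The result is
\begin{align*}
\E|\xi(t)|^2&\lesssim e^{-\omega t}|\xi(0)|^2+\Big(r\omega+\frac b{\omega^3}\Big)(1+\bar\psi)+\frac{\bar\psi}{k\omega}\Big(\omega^2D^2+\frac{A^2}{\omega^2}\Big),\\
\E|\zeta(t)|^2&\lesssim e^{-\omega t}|\zeta(0)|^2+\Big(r\omega+\frac b{\omega^3}\Big)(1+\bar\psi)+\frac{k\bar\psi}{\omega}\Big(D^2+\frac{U^2}{\omega^2}+\frac{G^2}{\omega^4}\Big).
\end{align*}
The first inequality is part 2). The second does not use the acceleration bound. Combined with the definition of $\zeta$ and $\E|Fx|^2\lesssim|x|^2\psi$ for $x=P,V,g$, it gives part 1).
\end{proof}

With $q=b=r=0$, all floors vanish and the errors converge exponentially from every initial condition. This is compatible with the topological obstruction on $\SO$ because $H$ is unconstrained and $\hat R$ may jump. With exact landmarks, as in \cite{H21}, and bounded acceleration, the choice $k=\omega^2\to\infty$ sends the attitude, position, and velocity floors to zero. It is landmark noise that makes the best attainable error positive.

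\begin{rem}
Any rotation-valued estimate satisfies ${\rm Tr}(\I-\E[\hat R]R^\top)=\frac12\E\|\hat R-R\|_F^2$, so it is biased as a matrix unless it is exact. By \eqref{eq:Phi}, the bias of $H$ decays exponentially at every noise level. This is why \eqref{eq:trans} uses $H$ instead of $\hat R$, and why $h_3$ has its own filter instead of being set to $h_1\times h_2$. The averaging estimate \eqref{eq:low} depends on this property.
\end{rem}

\begin{rem}
Part 1) extends to motions adapted to the noise, as in a feedback loop, with the last term of $\Xi_1$ multiplied by $1+k/\omega$. Here $g$ and the initial state are deterministic and the motion bounds hold almost surely. Steps 1, 2, and 4 and the martingale estimates are unchanged. Only the drift of $dF$ in \eqref{eq:zeta} needs a different bound. By the Cauchy--Schwarz inequality and \eqref{eq:mom}, its contribution is $\lesssim k^2\omega^{-2}\bar\psi\,(D^2+U^2/\omega^2+G^2/\omega^4)$. The other results are not claimed for such motions.
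\end{rem}

\subsection{Consistent Estimation of Unknown Gravity}

Let $\bar g(t)=t^{-1}\int_0^t\hat g\,du$. This average has no noise floor.

\begin{thm}\label{thm:gravity}
Under the hypotheses of part 1) of Theorem~\ref{thm:global}, with constants $C$ and $K$ of the same kind,
\[
\E|\bar g(t)-g|^2\le\frac Ct\Big(b+k\gamma U^2+\frac{\gamma G^2}k\Big)+\frac{K(1+\varepsilon_0)}{t^2}.
\]
Under the hypotheses of part 2), the expression in large parentheses may be replaced by $b+\gamma A^2/k$. If the bounds of part 1) on the motion hold on $[0,\infty)$, then $\bar g(t)\to g$ almost surely.
\end{thm}

\begin{proof}
In \eqref{eq:err}, the innovation $d\nu$ cancels from $d(\tilde V-3\tilde g/\omega)$. Hence
\[
t(\bar g-g)=\big[\tilde V-3\tilde g/\omega\big]_0^t-\mu_a(t)-\int_0^tF(\dot V-g)\,du .
\]
By Theorem~\ref{thm:global}, the boundary term has second moment at most $K(1+\varepsilon_0)$. We have $\int_0^t\psi\,du\le\gamma t+4\varepsilon_0/k$, so \eqref{eq:murate} gives $\E|\mu_a(t)|^2\le Cbt+K\varepsilon_0$. If $|\dot V|,|g|\le A$, then \eqref{eq:low} bounds the second moment of the last integral by $C\gamma A^2t/k+K\varepsilon_0$. In general, write
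\[
\int_0^tF(\dot V-g)\,du=[FV]_0^t-\int_0^t(dF)V-\int_0^tFg\,du
\]
and apply \eqref{eq:mom}, \eqref{eq:high}, and \eqref{eq:low} to the three terms. This proves both mean-square bounds.

For an integer $l\ge1$ and $l^2\le t\le(l+1)^2$,
\[
|\bar g(t)-g|\le|\bar g(l^2)-g|+l^{-2}\int_{l^2}^{(l+1)^2}|\tilde g|\,du .
\]
Both terms on the right have second moment $O(l^{-2})$. These moments are summable, so both terms tend to zero almost surely.
\end{proof}

\subsection{Discarding a Very Noisy Input}

A sensor may be so noisy that the prior bound on the motion is more informative than its output. The next statement covers this case.

\begin{cor}\label{cor:off}
Assume the hypotheses of part 2) of Theorem~\ref{thm:global}. If the term $H\,dZ_0$ is deleted from \eqref{eq:trans}, both parts of that theorem hold with $r$ replaced by $D^2/\omega$ in $\Xi_1$ and $\Xi_2$, and with $\gamma$ unchanged. If $H\,dY_a$ is deleted, they hold with $b$ replaced by $A^2/\omega$. Both terms may be deleted together.
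\end{cor}

\begin{proof}
Deleting a term sets the corresponding left side of \eqref{eq:mu} to zero. Equations \eqref{eq:err}--\eqref{eq:zeta} then hold with $d\mu_0=-(\I+F)P\,dt$, or with $d\mu_a=-(\I+F)(\dot V-g)\,dt$. In the first case, the Cauchy--Schwarz inequality gives
\[
\E\Big|\int_0^te^{\omega\mathcal A(t-u)}\omega\mathcal L\,d\mu_0\Big|^2
\lesssim\omega^2D^2\int_0^te^{-\omega(t-u)/2}du\int_0^te^{-\omega(t-u)}(1+\psi)\,du\lesssim D^2(1+\bar\psi).
\]
In the second case the same computation gives $A^2\omega^{-4}(1+\bar\psi)$. These bounds replace the corresponding terms of \eqref{eq:muterm}, and nothing else in the proof changes.
\end{proof}

\section{Optimality Results}\label{sec:opt}

We now compare the observer with all estimators. Fix the landmarks, the weights, and $q,b,r,D,A>0$.

\begin{defn}
Let $\mathcal C_t$ be the set of motions on $[0,t]$ with
\[
|P|\le D,\qquad |V|\le\sqrt{AD},\qquad |\dot V|\le A,\qquad |g|\le A .
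\]
The minimax position error is $\mathcal M_P(t)=\inf\sup\E|\check P-P(t)|^2$. The infimum is over all measurable functions $\check P$ of the data \eqref{eq:meas} on $[0,t]$. The supremum is over $\mathcal C_t$ and all noise matrices satisfying Assumption~\ref{as:noise}. Define $\mathcal M_V$, $\mathcal M_g$, and, with the Frobenius norm, $\mathcal M_R$ in the same way.
\end{defn}

The speed bound is the natural one: if $t\ge4\sqrt{D/A}$, Taylor's formula and the bounds on $P$ and $\dot V$ already give $|V|\le2\sqrt{AD}$. No uniform bound is placed on the angular velocity.

For $w>0$ define
\[
S(w)=\min\{\rho,\,q/w^2\},\qquad \Theta(w)=\min\{\rho w,\,\sqrt{q\rho}\},
\]
and let $\omega_*$ be the solution of
\begin{equation}\label{eq:star}
w^4\big(\min\{r,D^2/w\}+D^2S(w)\big)=\min\{b,A^2/w\}+A^2S(w).
\end{equation}
The left side increases strictly and continuously from $0$ to $\infty$. The right side is continuous, positive, bounded, and nonincreasing. Hence $\omega_*$ exists and is unique. Informally, $S(w)$ is the noise density with which attitude is known at frequency $w$, and $\omega_*$ is the frequency at which the landmarks and the accelerometer are equally informative about position. Put
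\[
r_*=\min\{r,D^2/\omega_*\},\qquad b_*=\min\{b,A^2/\omega_*\},\qquad S_*=S(\omega_*),\qquad \Theta_*=\Theta(\omega_*),
\]
and
\begin{equation}\label{eq:Lambda}
\Lambda=\omega_*(r_*+D^2S_*)=\omega_*^{-3}(b_*+A^2S_*).
\end{equation}
The optimal error levels turn out to be
\[
\mathcal E_R=\sqrt{q\rho},\qquad
\mathcal E_P=\Lambda+D^2\Theta_*,\qquad
\mathcal E_V=\omega_*^2\Lambda+AD\,\Theta_*,\qquad
\mathcal E_g=b+A^2\rho .
\]

\begin{thm}\label{thm:minimax}
There are absolute constants $c,C>0$ with the following property. Let Assumption~\ref{as:land} hold, let $q,b,r,D,A>0$, and suppose that $q\rho\le1$. Then for $X\in\{R,P,V\}$,
\[
\mathcal M_X(t)\ge c\,\mathcal E_X\quad\text{for all }t>0,\qquad\limsup_{t\to\infty}\mathcal M_X(t)\le C\mathcal E_X,
\]
and
\[
t\mathcal M_g(t)\ge c\,\mathcal E_g\quad\text{for all }t\ge\mathcal E_g/A^2,\qquad\limsup_{t\to\infty}t\mathcal M_g(t)\le C\mathcal E_g .
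\]
The upper bounds for $R,P,V$ are attained simultaneously by \eqref{eq:att}--\eqref{eq:trans} with the constant gains $k=8\sqrt{q/\rho}$ and $\omega=\omega_*$, where $H\,dZ_0$ is deleted if $r_*<r$ and $H\,dY_a$ is deleted if $b_*<b$. The upper bound for $g$ is attained by $\bar g$, computed with the same gains and no deletion. The lower bounds for $R,P,V$ hold even for estimators that are given $g$.
\end{thm}

\begin{proof}
Write $\kappa=\sqrt{q/\rho}$ and $\omega_0=\sqrt{A/D}$. In this proof, $\gtrsim$ hides only absolute constants. We have $\Theta(w)=\rho\min\{w,\kappa\}$ and
\begin{equation}\label{eq:wS}
wS(w)\le\Theta(w)\le1,\qquad wS(w)=\Theta(w)\ \text{ for }w\le\kappa .
\end{equation}
Together with \eqref{eq:Lambda}, this gives
\begin{equation}\label{eq:adm}
\Lambda\le2D^2,\qquad\omega_*^4\Lambda\le2A^2 .
\end{equation}

\emph{Step 1: upper bounds.} Since $q\rho\le1$, we have $k=8\kappa\ge8q$, so $k_t\equiv k$. Moreover,
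\[
\gamma=\tfrac{65}8\sqrt{q\rho}\le9,\qquad\gamma/k\le2\rho,\qquad k\gamma=65q .
\]
The constant $C$ of Section~\ref{sec:observer} is therefore absolute. Start the observer at zero. Then $\varepsilon_0\le3+D^2+AD+A^2$, so the transients vanish uniformly over $\mathcal C_t$. The attitude and gravity bounds follow from Theorems~\ref{thm:global} and~\ref{thm:gravity}.

For position and velocity, use Corollary~\ref{cor:off} with $U^2=AD$ and $G=A$, so that $r_*,b_*$ replace $r,b$ in $\Xi_1$ and $\Xi_2$. If $\omega_*\le\kappa$, then $S_*=\rho$ and $\Xi_2\le4\Lambda$, and part 2) of Theorem~\ref{thm:global} applies. If $\omega_*>\kappa$, then $q=\omega_*^2S_*$ and $\gamma\le9\Theta_*$. Since $2AD/\omega_*^2\le D^2+A^2/\omega_*^4$, we get $\Xi_1\le195\Lambda$, and part 1) applies.

\emph{Step 2: mirror pairs.} For the lower bounds, take the noise matrices of Lemma~\ref{lem:lecam}. Shift time so that the observation interval is $[-t,0]$. We define motions for all $\tau\le0$ and restrict them to this interval. Given scalar functions $\phi,y,z$ of $\tau$, consider the two motions
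\[
R_\pm=\exp(\pm\phi[e_1]_\times),\qquad P_\pm=(0,y,\pm z)^\top,
\]
with a common gravity $g=(g_1,g_2,0)^\top$. Unless stated otherwise, $g=Ae_1$.

The vectors $R_\pm^\top P_\pm$ have the same first two components, and so do $a_\pm=R_\pm^\top(\ddot P_\pm-g)$. Their third components are $\pm\chi_P$ and $\pm\chi_a$, where
\[
\chi_P=z\cos\phi-y\sin\phi,\qquad\chi_a=\ddot z\cos\phi-(\ddot y-g_2)\sin\phi .
\]
Also $\Delta\Omega=2\dot\phi\,e_1$ and $\Delta R=2\sin\phi\,[e_1]_\times$. Since $\sum_is_ip_i=0$,
\[
\sum_is_i|\Delta y_i|^2=4(\lambda_2+\lambda_3)\sin^2\phi+4\chi_P^2\le8\lambda_2\phi^2+4\chi_P^2 .
\]
Thus \eqref{eq:KL} gives
\begin{equation}\label{eq:KL2}
\mathcal K\le\int_{-t}^0\Big(\frac{2\dot\phi^2}q+\frac{4\phi^2}\rho+\frac{2\chi_P^2}r+\frac{2\chi_a^2}b\Big)d\tau .
\end{equation}
If $|\phi|\le\phi_0e^{w\tau}$ and $|\dot\phi|\le w\phi_0e^{w\tau}$, the first two terms contribute at most
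\begin{equation}\label{eq:KLatt}
\frac{\phi_0^2}{2w}\Big(\frac{2w^2}q+\frac4\rho\Big)\le\frac{3\phi_0^2}{wS(w)} .
\end{equation}
If both motions belong to $\mathcal C_t$ and $\mathcal K\le1/2$, Lemma~\ref{lem:lecam} yields
\begin{equation}\label{eq:sep}
\mathcal M_R\ge\sin^2\phi(0),\qquad\mathcal M_P\ge\tfrac12z(0)^2,\qquad\mathcal M_V\ge\tfrac12\dot z(0)^2 .
\end{equation}
The two motions share the same $g$, so giving $g$ to the estimator does not affect these bounds.

\emph{Step 3: five pairs.}

(a) \emph{Rotation in place.} Take $y=z=0$ and $\phi=\phi_0e^{\kappa\tau}$ with $\phi_0^2=\sqrt{q\rho}/16$. Then $\chi_P=\chi_a=0$, and $\mathcal K\le3/16$ by \eqref{eq:KLatt}. Hence $\mathcal M_R\gtrsim\mathcal E_R$.

(b) \emph{Rotation followed by a straight run.} Let $T=1/\omega_0$, $w=\min\{\kappa,\omega_0\}$, and $\phi_0^2=\rho w/16=\Theta(\omega_0)/16$. For $\tau\le-T$, take $y=z=0$ and $\phi=\phi_0e^{w(\tau+T)}$. For $-T\le\tau\le0$, take
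\[
\phi=\phi_0,\qquad(y,z)=\tfrac12A(\tau+T)^2(\cos\phi_0,\sin\phi_0).
\]
The range is at most $D/2$, the speed at most $\sqrt{AD}$, and the acceleration at most $A$. Throughout, $\chi_P=\chi_a=0$, so $\mathcal K\le3/16+4\phi_0^2T/\rho\le7/16$. We have $z(0)=\frac D2\sin\phi_0$, $\dot z(0)=\sqrt{AD}\sin\phi_0$, and $\phi_0\le1/4$. Hence
\begin{equation}\label{eq:run}
\mathcal M_P\gtrsim D^2\Theta(\omega_0),\qquad\mathcal M_V\gtrsim AD\,\Theta(\omega_0).
\end{equation}

(c) \emph{Orbit about the centroid.} Suppose that $b_*\ge A^2S_*$, and let $0<w\le\omega_*$. Take
\[
\phi=\phi_0e^{w\tau},\qquad\phi_0^2=wS(w)/16,\qquad(y,z)=D(\cos\phi,\sin\phi).
\]
The function $w^4S(w)$ is increasing, so by \eqref{eq:Lambda},
\[
D^2w^4S(w)\le D^2\omega_*^4S_*\le\omega_*^3\Lambda\le2b .
\]
This and \eqref{eq:adm} give $(Dw^2\phi_0)^2\le\omega_*^4\Lambda/16\le A^2/8$. Since $\phi_0\le1/4$, the acceleration is at most $Dw^2(\phi_0+\phi_0^2)\le A$, and the squared speed is at most $D^2w^2\phi_0^2\le AD$. Here $\chi_P=0$ and $\chi_a=D\ddot\phi$, so
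\[
\mathcal K\le\frac3{16}+\frac{D^2w^3\phi_0^2}b\le\frac5{16}.
\]
We have $z(0)=D\sin\phi_0$ and $\dot z(0)=Dw\phi_0\cos\phi_0$. Hence
\begin{equation}\label{eq:orbit}
\mathcal M_P\gtrsim D^2wS(w),\qquad\mathcal M_V\gtrsim D^2w^3S(w).
\end{equation}

(d) \emph{Translation.} Suppose that $r_*\ge D^2S_*$ and $b_*\ge A^2S_*$. Then $\Lambda\le2r\omega_*$ and $\Lambda\le2b/\omega_*^3$. Take $\phi=y=0$ and $z=z_0e^{\omega_*\tau}$ with $z_0^2=\Lambda/16$. By \eqref{eq:adm}, $z_0\le D$ and $\omega_*^2z_0\le A$, and therefore $\omega_*z_0\le\sqrt{AD}$. Moreover,
\[
\mathcal K\le\frac{z_0^2}{\omega_*r}+\frac{\omega_*^3z_0^2}b\le\frac14 .
\]
Hence
\begin{equation}\label{eq:main}
\mathcal M_P\gtrsim\Lambda,\qquad\mathcal M_V\gtrsim\omega_*^2\Lambda .
\end{equation}

(e) \emph{Translation hidden by a tilt.} Suppose that $r_*\ge D^2S_*$ and $b_*<A^2S_*$. Then $\Lambda\le2r\omega_*$ and $\Lambda\le2A^2S_*/\omega_*^3$. Keep $y$ and $z$ from (d), but take $g=-Ae_2$ and $\phi=\arctan(\ddot z/A)$. Then $\chi_a=0$ and $|\chi_P|\le z$. The bound \eqref{eq:KLatt} applies with $w=\omega_*$ and $\phi_0=\omega_*^2z_0/A$, so
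\[
\mathcal K\le\frac{3\omega_*^3z_0^2}{A^2S_*}+\frac{z_0^2}{\omega_*r}\le\frac6{16}+\frac2{16}=\frac12 .
\]
Thus \eqref{eq:main} holds in this case too.

\emph{Step 4: the pairs cover all parameter values.} We first show that
\begin{equation}\label{eq:extra}
\mathcal M_P\gtrsim D^2\Theta_*,\qquad\mathcal M_V\gtrsim AD\,\Theta_* .
\end{equation}
If $\Theta_*\le2\Theta(\omega_0)$, this follows from \eqref{eq:run}. Otherwise $w:=\min\{\kappa,\omega_*\}>2\min\{\kappa,\omega_0\}$, which forces $w>2\omega_0$. Then \eqref{eq:Lambda} gives
\[
b_*+A^2S_*\ge\omega_*^4D^2S_*\ge16A^2S_*,
\]
so pair (c) is available. For this $w$ we have $wS(w)=\Theta_*$ and $D^2w^2\ge AD$, and \eqref{eq:orbit} gives \eqref{eq:extra}.

It remains to prove \eqref{eq:main} when $r_*<D^2S_*$. In that case $\Lambda\le2D^2\omega_*S_*\le2D^2\Theta_*$. If $b_*\ge A^2S_*$, use \eqref{eq:orbit} with $w=\omega_*$. If $b_*<A^2S_*$, then \eqref{eq:Lambda} gives $\omega_*^4\le2\omega_0^4$. Hence $\omega_*^2\Lambda\le3AD\,\Theta_*$, and \eqref{eq:main} follows from \eqref{eq:extra}.

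Thus \eqref{eq:main} and \eqref{eq:extra} always hold, which proves the lower bounds for $P$ and $V$.

\emph{Step 5: gravity.} Let $t\ge b/A^2+\rho$. We use two pairs of motions at rest at $P=0$.

For the first pair take $R=\I$, $g_\pm=\pm\sqrt{b/(4t)}\,e_3$, and $a_\pm=-g_\pm$. Then $|g_\pm|\le A$ and $\mathcal K=1/2$, so $\mathcal M_g\ge b/(8t)$.

For the second pair take $R_\pm=\exp(\pm\phi[e_1]_\times)$ with constant $\phi=\sqrt{\rho/(8t)}\le1/\sqrt8$, and $g_\pm=AR_\pm e_2$. Both motions have $\Omega=0$ and $a=-Ae_2$, so $\mathcal K\le4\phi^2t/\rho=1/2$. Since $|\Delta g|=2A\sin\phi$, we get $\mathcal M_g\gtrsim A^2\rho/t$.

The two bounds together give $t\mathcal M_g(t)\gtrsim\mathcal E_g$.
\end{proof}

\begin{rem}
The condition $q\rho\le1$ is what we mean by trackable attitude. If $q\rho>1$, pair (a) with $\phi_0=1/4$ gives $\mathcal M_R(t)\ge\sin^2(1/4)$ for all $t$. Theorems~\ref{thm:global} and~\ref{thm:gravity} still apply in that regime, but we do not claim that their bounds are optimal there.
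\end{rem}

A common rule of thumb multiplies the attitude error by the range, which suggests a mean-square position error of order $D^2\sqrt{q\rho}$. At large range the optimum is smaller by an unbounded factor.

\begin{cor}
Fix the landmarks, the weights, and $q,b,r,A$ as in Theorem~\ref{thm:minimax}. For all sufficiently large $D$, the long-run minimax position and velocity errors are, up to absolute factors,
\[
(r+D^2\rho)^{3/4}(b+A^2\rho)^{1/4}\qquad\text{and}\qquad(r+D^2\rho)^{1/4}(b+A^2\rho)^{3/4}.
\]
The corresponding root-mean-square errors grow like $D^{3/4}$ and $D^{1/4}$.
\end{cor}

\begin{proof}
By \eqref{eq:star}, $D^2\omega_*^4S_*\le b+A^2\rho$, so $\omega_*\to0$ as $D\to\infty$. For large $D$ we therefore have $S_*=\rho$, $r_*=r$, $b_*=b$, and $\Theta_*=\rho\omega_*$, and
\[
\omega_*^4=\frac{b+A^2\rho}{r+D^2\rho}.
\]
The two expressions in the statement are then $\Lambda$ and $\omega_*^2\Lambda$. The remaining terms of $\mathcal E_P$ and $\mathcal E_V$ are no larger, since $D^2\Theta_*\le\Lambda$ and $2AD\,\Theta_*\le D^2\rho\omega_*^3+A^2\rho/\omega_*\le2\omega_*^2\Lambda$.
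\end{proof}

\section{Conclusion}\label{sec:concl}

For bounded motions independent of the sensor noise, we have replaced the almost semi-global boundedness guarantee of \cite{H21} by a global exponential mean-square bound for a new observer. The bound allows noisy landmarks and comes with a consistent gravity estimate. When acceleration is bounded and $q\rho\le1$, the tuned observer has long-run worst-case errors within absolute factors of the minimax errors for attitude, position, velocity, and gravity. The constants have not been optimized, and the optimal tuning uses the noise and motion bounds. IMU biases, sampled measurements, and experimental evaluation are not treated here.

\end{document}
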